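\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\M}{\mathcal{M}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\dist}{dist}

\title{Optimal Round Complexity of Federated Learning on Riemannian Manifolds with Local Steps and Client Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li and Ma proved that their Riemannian federated method \texttt{RFedSVRG} finds an $\epsilon$-stationary point in $\OO(\epsilon^{-2})$ rounds, provided that each round has a single local step or a single working client. We first remove this restriction, on every complete manifold and with no curvature bound. We then improve the rate itself with a federated heavy-ball method, \texttt{RFedHB}. Suppose that the losses are $L$-smooth with $\rho$-Lipschitz, $\delta$-similar Hessians, and that the initial gap is $\Delta$. If each round involves one fixed client and $k$ of the $n$ clients, each with a budget of $\tau$ local steps, then for small $\epsilon$ \texttt{RFedHB} needs
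\[
\OO\Big(\Big[\sqrt{\delta}\Big(1+\frac{n^{3/4}}{k}\Big)+\frac{\sqrt L}{\tau}\Big]\frac{\rho^{1/4}\Delta}{\epsilon^{7/4}}\Big)
\]
rounds in expectation. The bound has no curvature, dimension or logarithmic factor, and we prove that each of its terms is necessary for zero-respecting algorithms. Under full participation we obtain matching bounds for H\"older Hessians and also when only the gradients are Lipschitz.
\end{abstract}

\section{Introduction}
In federated learning (FL) a server coordinates $n$ clients, each of which can evaluate only its own loss. When the model lies on a complete Riemannian manifold $\M$, the problem is
\begin{equation}\label{problem}
\min_{x\in\M} f(x):=\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
with smooth, possibly nonconvex $f_i$. We look for an $\epsilon$-stationary point, meaning $\|\grad f(x)\|\le\epsilon$, in as few communication rounds as possible. The standard example is federated kPCA, where $\M$ is the Stiefel manifold and $f_i(X)=-\frac12\operatorname{tr}(X^\top A_iX)$ for a local covariance matrix $A_i$.

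Li and Ma \cite{LM} introduced \eqref{problem} together with the \texttt{RFedSVRG} algorithm, in which $k$ clients take $\tau$ drift-corrected steps and the server averages the results in a tangent space. Their main theorem gives $\OO(\epsilon^{-2})$ rounds for $\tau=1$, where the method coincides with gradient descent. For $\tau>1$ they need $k=1$, bounded curvature and bounded iterates. This leaves two questions. Does \texttt{RFedSVRG} converge when both $k$ and $\tau$ exceed one? And how many rounds does \eqref{problem} really require, as a function of the local work and the number of clients contacted?

\subsection{Main Contributions}
\begin{enumerate}
\item We prove that \texttt{RFedSVRG}, unchanged, needs $\OO(\epsilon^{-2})$ rounds for all $k$ and all numbers of local steps. No bound on curvature, diameter or heterogeneity is used (Theorem \ref{thm_svrg}).
\item We propose \texttt{RFedHB}, for which local steps provably save communication. Under full participation it needs $\OO(1+(\delta+L/\tau)\Delta\epsilon^{-2})$ rounds with the assumptions of \cite{LM}, where $\delta\le 2L$ measures the dissimilarity of the losses. With Lipschitz Hessians, as in kPCA, the exponent improves from $2$ to $7/4$ (Theorem \ref{thm_full}). The improvement persists under client sampling, at the price of a factor $1+n^{3/4}/k$ (Theorem \ref{thm_sampling}).
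\item We prove lower bounds that match up to an absolute constant (Theorem \ref{thm_lower}).
\end{enumerate}
The main new device is a drift correction anchored on a \emph{predicted path} instead of a point. Friction keeps the local iterates near this path, and the momentum removed by friction is stored and given back, so that acceleration is not lost.

\subsection{Related Work}
\textbf{Federated optimization on manifolds.} The restriction of \cite{LM} to one local step or one client also appears in \cite{HHJMdp}. Later work avoids it by changing the algorithm. The method of \cite{AGS} averages transported gradients and assumes that the iterates stay in a compact set. The methods of \cite{ZHSJ,Pautrel} project onto a compact submanifold. These papers allow stochastic gradients, which we do not. None of their rates is faster than $\epsilon^{-2}$.

\textbf{Federated optimization under similarity.} In Euclidean space, Hessian similarity replaces $L$ by $\delta$ in nonconvex rates of order $\epsilon^{-2}$ \cite{Patel,JRS}. For strongly convex problems, gradient sliding separates a $\sqrt\delta$ communication cost from a $\sqrt L$ local cost \cite{Kovalev}, and client sampling leads to a factor $n^{3/4}$ \cite{KJ,Lin}. Like \cite{Kovalev,Lin,JRS}, we let one designated client do the local work.

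\textbf{Nonconvex acceleration.} With Lipschitz Hessians, the centralized Euclidean rate is $\epsilon^{-7/4}$, with logarithmic factors in \cite{Agarwal,Guilty} and without them in \cite{LiLin}. The finite-sum bound of \cite{Agarwal} has the factor $n^{3/4}$, and \cite{MT} treats H\"older Hessians. From \cite{LiLin,MT} we take the idea of restarting after enough movement and otherwise returning an average. Criscitiello and Boumal \cite{CB} accelerate on manifolds by working in one tangent space at a time, as we do. Running their method at the server gives the best earlier dependence on $\epsilon$ that we know for \eqref{problem} with gradient queries: $\OO(\Delta L^{1/2}(\rho+L\sqrt{\kappa})^{1/4}\epsilon^{-7/4}\log^6\frac1\epsilon)$ full-participation rounds, where $\kappa$ bounds the curvature and $\epsilon$ is below a curvature-dependent threshold. That bound gains nothing from local steps, similarity or sampling. Our lower bound combines the block chain of Zhou \cite{Zhou}, who proved the centralized $\Omega(\epsilon^{-7/4})$ bound, with the link function of \cite{CDHS} and the splitting of a chain among clients from \cite{AS}.

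\section{Preliminaries on Riemannian Optimization}
We refer to \cite{Boumal} for background. Throughout, $\M$ is connected and complete. For $u\in T_x\M$, let $P_u$ be parallel transport along $\theta\mapsto\Exp_x(\theta u)$, $\theta\in[0,1]$. We write $\Exp_x^{-1}(y)$ for any shortest $u$ with $\Exp_x(u)=y$, and $P_{x\to y}$ for the corresponding $P_u$. Uniqueness is never needed. The notation $\OO(\cdot)$ hides only absolute constants in all theorems.

\begin{definition}[$L$-smoothness]
A $C^1$ function $h$ is $L$-smooth if $\|P_u^{-1}\grad h(\Exp_xu)-\grad h(x)\|\le L\|u\|$ for all $x\in\M$ and $u\in T_x\M$.
\end{definition}
By subdividing geodesics, it is equivalent to ask this along minimizing geodesics only. Since $\frac{d}{d\theta}h(\Exp_x\theta u)=\ip{P_{\theta u}^{-1}\grad h(\Exp_x\theta u)}{u}$, an $L$-smooth function satisfies
\begin{equation}\label{taylor}
|h(\Exp_xu)-h(x)-\ip{\grad h(x)}{u}|\le\tfrac L2\|u\|^2 .
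\end{equation}

\begin{definition}[H\"older Hessian]
Let $\nu\in[0,1]$. A $C^2$ function $h$ has a $(\rho,\nu)$-H\"older Hessian if $\|P_u^{-1}\Hess h(\Exp_xu)P_u-\Hess h(x)\|\le\rho\|u\|^\nu$ for all $x$ and $u$.
\end{definition}
On a compact manifold every $C^3$ function has this property with $\nu=1$ and some finite $\rho$.

\begin{definition}[Rounds]
In a $(k,\tau)$-round the server contacts client $1$ and at most $k$ clients of its choice. Each of them evaluates its own loss and gradient at up to $\tau$ adaptively chosen points, and information is exchanged at the end of the round. Full participation means $k=n$.
\end{definition}

\section{The RFedSVRG and RFedHB Algorithms}
We first recall \texttt{RFedSVRG} \cite{LM}. At iteration $t$ the server assembles $\grad f(x_t)$ and draws a uniformly random set $S_t$ of $k$ clients. Client $i\in S_t$ starts at $x_0^{(i)}=x_t$ and takes $\tau_i$ steps, after which the server forms the tangent space mean:
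\begin{align}
x^{(i)}_{\ell+1}&=\Exp_{x^{(i)}_\ell}\Big[-\eta^{(i)}\Big(\grad f_i(x^{(i)}_\ell)+P_{x_t\to x^{(i)}_\ell}\big(\grad f(x_t)-\grad f_i(x_t)\big)\Big)\Big],\label{svrg_step}\\
x_{t+1}&=\Exp_{x_t}\Big(\frac1k\sum_{i\in S_t}\Exp_{x_t}^{-1}(x^{(i)})\Big),\qquad x^{(i)}:=x^{(i)}_{\tau_i}.\label{mean}
\end{align}
The difficulty for $\tau_i>1$ is that $\Exp_{x_t}^{-1}(x^{(i)})$ is not the sum of the local steps. The following substitute for Jensen's inequality lets us compare function values instead.

\begin{lemma}\label{lem_jensen}
If $f$ is $L$-smooth, then for arbitrary points $x^{(i)}$ the mean \eqref{mean} satisfies
\[
f(x_{t+1})\le\frac1k\sum_{i\in S_t}\big[f(x^{(i)})+L\,d^2(x_t,x^{(i)})\big].
\]
\end{lemma}

We now describe \texttt{RFedHB}. It runs in \emph{epochs}. Epoch $t$ takes place in $T_{x_t}\M$ and uses the transported gradients
\[
G_i(u):=P_u^{-1}\grad f_i(\Exp_{x_t}u),\qquad G:=\frac1n\sum_iG_i .
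\]
It generates points $u_j$ with velocities $p_j=u_j-u_{j-1}$. An epoch has at most $K$ \emph{stages} of $b$ local steps each, and $m$ consecutive stages form a \emph{phase}.

\textbf{Correction along a predicted path.} For an index $a$, a horizon $h$ and a velocity $v$, define three nodes $z_0=u_a$, $z_1=u_{a-1}$, $z_2=u_a+hv$ and the parallelogram
\[
\Pi(a,h,v):=\{\theta_0z_0+\theta_1z_1+\theta_2z_2:\ \theta_1,\theta_2\in[0,1],\ \theta_0=1-\theta_1-\theta_2\}.
\]
Suppose exact or estimated values $g_l$ of $G(z_l)$ are attached to the nodes of $\Pi$. Given $u$, let $\theta_0,\theta_1,\theta_2$ be coefficients of the point of $\Pi$ nearest to $u$, and put
\begin{equation}\label{corrected}
G_i^\Pi(u):=G_i(u)+\sum_{l=0}^2\theta_l\big(g_l-G_i(z_l)\big).
\end{equation}
For $\Pi=\{0\}$ this is the correction used in \eqref{svrg_step}. With $\bar p_j:=(p_j+p_{j+1})/2$, a local step of client $1$ is
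\begin{equation}\label{hb_step}
p_{j+1}=p_j-\eta\,G_1^{\Pi_{\rm st}}(u_j)-\frac1b(\bar p_j-v),\qquad u_{j+1}=u_j+p_{j+1}.
\end{equation}
Explicitly, $p_{j+1}=v+[(2b-1)(p_j-v)-2b\eta G_1^{\Pi_{\rm st}}(u_j)]/(2b+1)$. The last term in the velocity update is friction towards the stage velocity $v$. In turn $v$ is pulled towards a phase velocity $V$.

\textbf{Queries.} Four times per stage the algorithm asks for an estimate $\widehat G(u)$ of $G(u)$.
\begin{itemize}
\item \textbf{Option 1 (full participation).} Let $z=\Exp_{x_t}u$, and let $y$ be the last point at which $\grad f$ was assembled, in this or an earlier epoch. If there is no such point, or if $\delta\, d(y,z)>\sigma$, assemble $\grad f(z)$ and set $y=z$. Return $P_u^{-1}[\grad f_1(z)+P_{y\to z}(\grad f(y)-\grad f_1(y))]$.
\item \textbf{Option 2 (client sampling).} Draw fresh independent uniform indices $i_1,\dots,i_k\in[n]$ and return $\frac1k\sum_{l=1}^kG_{i_l}^{\Pi_{\rm ph}}(u)$.
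\end{itemize}
Every message consists of $\OO(1)$ points and tangent vectors.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{$x_0$, $\epsilon$, $\eta$, $s$, $\sigma$, $\delta$, integers $K$, $m$ and an even integer $b$; $N:=Kb$}
\For{$t=0,1,\dots$}{
 $u_{-1}=u_0=p_0=v=V=J=0\in T_{x_t}\M$\;
 \For{$r=0,\dots,K-1$, with $a:=rb$,}{
  If $m$ divides $r$ (Option 2 only): set $\Pi_{\rm ph}=\Pi(a,\min\{mb,N-a\},V)$ and compute $G$ exactly at its nodes\;
  $\omega_r=(v-V)/(2m)$; \ $v\leftarrow v-\omega_r$; \ $J\leftarrow J+\omega_r$\label{line_pull}\;
  Set $\Pi_{\rm st}=\Pi(a,b,v)$ and query $\widehat G$ at its nodes\;
  \For{$j=a,\dots,a+b-1$}{Take the local step \eqref{hb_step}. If $\|p_{j+1}\|>s$, go to Line \ref{line_restart}\;}
  $v\leftarrow v+p_a-p_{a+b}-\eta b\,\widehat G(\bar u_r)$, where $\bar u_r=\frac1b\sum_{j=a}^{a+b-1}u_j$. If $\|v\|>s$, go to Line \ref{line_restart}\label{line_kick}\;
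  If $m$ divides $r+1$ or $r=K-1$: $V\leftarrow V+J$ and $J\leftarrow0$. If $\|V\|>s$, go to Line \ref{line_restart}\;
 }
 Let $\tilde x=\Exp_{x_t}(\frac1K\sum_r\bar u_r)$ and compute $\grad f(\tilde x)$. If $\|\grad f(\tilde x)\|\le\epsilon$, \textbf{return} $\tilde x$\label{line_test}\;
 $x_{t+1}=\Exp_{x_t}(u_{j_*}-p_{j_*}/2)$, where $u_{j_*}$ is the last point computed\label{line_restart}\;
}
\caption{Riemannian Federated Heavy Ball (\texttt{RFedHB})}\label{alg}
\end{algorithm}

\section{Convergence analysis}
Throughout, $\Delta\ge f(x_0)-\inf f$ is finite. All proofs are in Appendix \ref{app}. We begin with \texttt{RFedSVRG}.

\begin{theorem}[\texttt{RFedSVRG} with any $k$ and $\tau_i$]\label{thm_svrg}
Let $f_i$ be $L_i$-smooth and $L_{\rm av}=\frac1n\sum_iL_i$. For any $k\in[n]$ and any $\tau_i\ge1$, the iteration \eqref{svrg_step}--\eqref{mean} with $\eta^{(i)}=1/(8\tau_i\max\{L_i,L_{\rm av}\})$ satisfies
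\[
\frac1T\sum_{t=0}^{T-1}\E\|\grad f(x_t)\|^2\le\frac{36L_{\rm av}\Delta}{T}.
\]
\end{theorem}
This covers both nonconvex cases of \cite{LM}, whose bounds are stated in terms of $\sum_iL_i$, and the case left open there. For \texttt{RFedHB} we use three assumptions.

\begin{assumption}[Smoothness]\label{a1}
The functions $f$ and $f_1$ are $L$-smooth, and $f-f_1$ is $\delta$-smooth with $\delta\le2L$.
\end{assumption}
\begin{assumption}[Hessian regularity]\label{a2}
Each $f_i$ has a $(\rho,\nu)$-H\"older Hessian. We allow $\rho=\infty$, in which case nothing is assumed.
\end{assumption}
\begin{assumption}[Average similarity]\label{a3}
For all $x$ and $u$, $\frac1n\sum_i\|\Hess(f_i-f)(x)[u]\|^2\le\delta^2\|u\|^2$.
\end{assumption}
The smoothness assumption of \cite{LM} implies Assumptions \ref{a1} and \ref{a2} with $\delta=2L$ and $\rho=\infty$. Assumption \ref{a3} is needed only for client sampling. Define
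\[
\mu_0:=(\rho\epsilon^\nu)^{1/(1+\nu)},\qquad\mu:=\min\{L,\mu_0\},
\]
so that $\mu_0=\sqrt{\rho\epsilon}$ for Lipschitz Hessians. In Option 1 let $m=1$ and $\hat\delta=\max\{\mu,\delta\}$. In Option 2 let $m=\lceil n/k\rceil$ and $\hat\delta=\max\{\mu,\delta,\delta\sqrt{m^3/k}\}$. With $\hat L=\max\{L,\hat\delta\}$ and $c=10^{-5}$, set
\begin{equation}\label{params}
\eta=\frac c{\hat L},\qquad b=2\Big\lceil\sqrt{\hat L/\hat\delta}\,\Big\rceil,\qquad K=\Big\lceil\sqrt{\hat\delta/\mu}\,\Big\rceil,\qquad\sigma=\frac{c\epsilon}2,\qquad s=\frac{\sigma}{\mu N}.
\end{equation}
We have not optimized the constants. The condition $\epsilon^2\le\mu\Delta$ below can always be met by enlarging $\Delta$.

\begin{theorem}[\texttt{RFedHB} with full participation]\label{thm_full}
Suppose Assumptions \ref{a1} and \ref{a2} hold and $\epsilon^2\le\mu\Delta$. Algorithm \ref{alg} with Option 1 and \eqref{params} returns an $\epsilon$-stationary point. It assembles $\grad f$ at most $\OO(1+\sqrt{\delta\min\{\delta,\mu\}}\,\Delta/\epsilon^2)$ times and evaluates $\grad f_1$ at most $\OO(\sqrt{L\mu}\,\Delta/\epsilon^2)$ times. Hence, for every $\tau\ge1$, the number of $(n,\tau)$-rounds is
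\[
\OO\Big(1+\Big[\sqrt{\delta\min\{\delta,\mu\}}+\frac{\sqrt{L\mu}}\tau\Big]\frac{\Delta}{\epsilon^2}\Big).
\]
\end{theorem}

\begin{theorem}[\texttt{RFedHB} with client sampling]\label{thm_sampling}
Suppose Assumptions \ref{a1}--\ref{a3} hold, $\mu_0\le L$ and $\epsilon^2\le\mu\Delta$. For all $k\in[n]$ and $\tau\ge1$, Algorithm \ref{alg} with Option 2 and \eqref{params} returns an $\epsilon$-stationary point almost surely. The expected number of $(k,\tau)$-rounds, including those spent on exact gradients, is
\[
\OO\Big(\Big[\sqrt{\delta\mu}\Big(1+\frac{n^{3/4}}k\Big)+\frac{\sqrt{L\mu}}\tau+\frac{n\mu}k\Big]\frac\Delta{\epsilon^2}\Big).
\]
If $\mu\le\delta/\sqrt n$, the term $n\mu/k$ is dominated by the first term.
\end{theorem}

For the lower bound we take $\M=\RR^d$ and $x_0=0$. A possibly randomized algorithm is \emph{zero-respecting} if every query, and the output, is supported on the union of the supports of the gradients available when it is made. These are all gradients from earlier rounds and the querying client's own gradients from the current round. This class, in the spirit of \cite{AS,CDHS,Patel}, contains both algorithms above and places no limit on message size.

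\begin{theorem}[Lower bound]\label{thm_lower}
There is an absolute constant $C$ with the following property. Let $n\ge2$, $k\in[n]$, $\tau\ge1$ and $C\epsilon^2\le\mu\Delta$. Suppose a zero-respecting algorithm finds an $\epsilon$-stationary point within $T$ $(k,\tau)$-rounds, with probability at least $1/2$, on every Euclidean problem that satisfies Assumptions \ref{a1}--\ref{a3} and has gap at most $\Delta$. Then
\[
T+1\ge\frac1C\Big[\sqrt{\delta\min\{\delta,\mu\}}+\frac{\sqrt{L\mu}}\tau+\mathbf 1_{\{\mu\le\delta/\sqrt n\}}\sqrt{\delta\mu}\,\frac{n^{3/4}}k\Big]\frac\Delta{\epsilon^2}.
\]
\end{theorem}

\begin{remark}
For $C\epsilon^2\le\mu\Delta$, Theorem \ref{thm_full} is therefore optimal in this class for all $L,\delta,\rho,\nu,\tau$. Theorem \ref{thm_sampling} is optimal for all $n,k,\tau$ once $\mu_0\le\min\{L,\delta/\sqrt n\}$, which holds for small $\epsilon$ when $\nu,\delta>0$ and $\rho<\infty$. The case $\nu=1$ is the bound in the abstract.
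\end{remark}

\section{Conclusions}
We showed that \texttt{RFedSVRG} converges with any number of clients and local steps, and that \texttt{RFedHB} attains on every complete manifold a round complexity that zero-respecting methods cannot beat even in flat space. The results are theoretical. They assume exact local gradients, known constants, exact exponential maps and transports, and, for \texttt{RFedHB}, one client that is always available. We do not claim that Theorem \ref{thm_sampling} is tight when $\mu>\delta/\sqrt n$. Stochastic gradients and general retractions are natural next steps.

\begin{thebibliography}{99}\small
\bibitem{Agarwal} N. Agarwal, Z. Allen-Zhu, B. Bullins, E. Hazan, T. Ma. Finding approximate local minima faster than gradient descent. STOC, 2017.
\bibitem{AS} Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. arXiv:1506.01900.
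\bibitem{Boumal} N. Boumal. \emph{An Introduction to Optimization on Smooth Manifolds}. Cambridge University Press, 2023.
\bibitem{Guilty} Y. Carmon, J. Duchi, O. Hinder, A. Sidford. ``Convex until proven guilty'': Dimension-free acceleration of gradient descent on non-convex functions. ICML, 2017.
\bibitem{CDHS} Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. \emph{Mathematical Programming}, 184:71--120, 2020.
\bibitem{CB} C. Criscitiello, N. Boumal. An accelerated first-order method for non-convex optimization on manifolds. arXiv:2008.02252.
\bibitem{HLW} E. Hairer, C. Lubich, G. Wanner. \emph{Geometric Numerical Integration}. Springer, 2006.
\bibitem{HHJMdp} Z. Huang, W. Huang, P. Jawanpuria, B. Mishra. Federated learning on Riemannian manifolds with differential privacy. arXiv:2404.10029.
\bibitem{AGS} Z. Huang, W. Huang, P. Jawanpuria, B. Mishra. Riemannian federated learning via averaging gradient streams. arXiv:2409.07223.
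\bibitem{JRS} X. Jiang, A. Rodomanov, S. Stich. Non-convex federated optimization under cost-aware client selection. arXiv:2512.05327.
\bibitem{KJ} A. Khaled, C. Jin. Faster federated optimization under second-order similarity. arXiv:2209.02257.
\bibitem{Kovalev} D. Kovalev, A. Beznosikov, E. Borodich, A. Gasnikov, G. Scutari. Optimal gradient sliding and its application to distributed optimization under similarity. arXiv:2205.15136.
\bibitem{LiLin} H. Li, Z. Lin. Restarted nonconvex accelerated gradient descent: No more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity. \emph{JMLR}, 24(157), 2023.
\bibitem{LM} J. Li, S. Ma. Federated learning on Riemannian manifolds. arXiv:2206.05668.
\bibitem{Lin} D. Lin, Y. Han, H. Ye, Z. Zhang. Stochastic distributed optimization under average second-order similarity: Algorithms and analysis. arXiv:2304.07504.
\bibitem{MT} N. Marumo, A. Takeda. Universal heavy-ball method for nonconvex optimization under H\"older continuous Hessians. \emph{Mathematical Programming}, 2024.
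\bibitem{Patel} K. K. Patel, L. Wang, B. Woodworth, B. Bullins, N. Srebro. Towards optimal communication complexity in distributed non-convex optimization. NeurIPS, 2022.
\bibitem{Pautrel} T. Pautrel, F. Bouchard, G. Ginolhac, A. Mian, A. Bellet. Projection-based federated learning on compact submanifolds with geometry-independent differential privacy. arXiv:2610.33712.
\bibitem{ZHSJ} J. Zhang, J. Hu, A. M.-C. So, M. Johansson. Nonconvex federated learning on compact smooth submanifolds with heterogeneous data. arXiv:2406.08465.
\bibitem{Zhou} D. Zhou. Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438.
\end{thebibliography}

\appendix
\section{Proofs}\label{app}

\subsection{RFedSVRG}
\begin{proof}[Proof of Lemma \ref{lem_jensen}]
Let $\xi_i=\Exp_{x_t}^{-1}(x^{(i)})$. We use the upper bound in \eqref{taylor} and convexity of $\|\cdot\|^2$, and then the lower bound in \eqref{taylor}:
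\[
f(x_{t+1})\le\frac1k\sum_{i\in S_t}\Big[f(x_t)+\ip{\grad f(x_t)}{\xi_i}+\frac L2\|\xi_i\|^2\Big]\le\frac1k\sum_{i\in S_t}\big[f(x^{(i)})+L\|\xi_i\|^2\big].\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_svrg}]
Fix $t$ and $i\in S_t$. Write $g=\grad f(x_t)$, $\eta=\eta^{(i)}$ and $L_i'=\max\{L_i,L_{\rm av}\}$. Both $f_i$ and $f$ are $L_i'$-smooth. Let $-\eta D_\ell$ be the tangent vector in \eqref{svrg_step}.

We claim that $d(x_t,x_\ell^{(i)})\le\frac87\eta\ell\|g\|$ for $\ell\le\tau_i$. If this holds for $\ell$, the distance is at most $\|g\|/(7L_i')$. By smoothness, $D_\ell$ and $\grad f(x_\ell^{(i)})$ are then both within $\|g\|/7$ of $P_{x_t\to x_\ell^{(i)}}g$. Thus $\|D_\ell\|\le\frac87\|g\|$, which gives the claim for $\ell+1$. Moreover, by \eqref{taylor} and $\eta L_i'\le1/8$,
\[
f(x^{(i)}_{\ell+1})-f(x^{(i)}_\ell)\le-\eta\Big(1-\frac27-\frac1{49}\Big)\|g\|^2+\frac\eta{16}\cdot\frac{64}{49}\|g\|^2=-\frac{30}{49}\eta\|g\|^2 .
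\]
Since $L_{\rm av}d^2(x_t,x^{(i)})\le\frac8{49}\eta\tau_i\|g\|^2$, we get
\[
f(x^{(i)})+L_{\rm av}d^2(x_t,x^{(i)})\le f(x_t)-\frac{22}{49}\eta\tau_i\|g\|^2\le f(x_t)-\frac{\|g\|^2}{18L_i'}.
\]
Apply Lemma \ref{lem_jensen} and average over $S_t$. The mean of the $L_i'$ is at most $2L_{\rm av}$, so the mean of the $1/L_i'$ is at least $1/(2L_{\rm av})$. Hence $\E[f(x_{t+1})\mid x_t]\le f(x_t)-\|g\|^2/(36L_{\rm av})$. Summing over $t$ finishes the proof.
\end{proof}

\subsection{RFedHB}
We treat the two options together. Fix an epoch, condition on its past, and write $x=x_t$ and $R=Ns=\sigma/\mu$. From \eqref{params} we have $2\sqrt{\hat L/\mu}\le N\le8\sqrt{\hat L/\mu}$, and
\begin{equation}\label{relations}
\eta\hat\delta b^2\le16c,\qquad4c\le\eta\mu N^2\le64c,\qquad\eta N\sigma=\eta\mu N^2s\le64cs,\qquad 2R\le\epsilon/\mu .
\end{equation}
Until the epoch ends, $p_j$, $v$ and $V$ have norm at most $s$; note that Line \ref{line_pull} replaces $v$ by a convex combination of $v$ and $V$. Hence every node, and every point at which a gradient is evaluated, has norm at most $R$.

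The first lemma compares the transported gradients with gradients of quadratics. It uses only geodesics through $x$, which is why curvature does not enter. For $\nu=1$ it follows from the standard Taylor bounds in \cite[Proposition 2.4]{CB}.

\begin{lemma}\label{lem_model}
There are self-adjoint operators $H,H_1$ on $T_x\M$ with $\|H\|\le L$ and $\|H-H_1\|\le\delta$ such that $q(u)=\ip{G(0)}u+\frac12\ip u{Hu}$ and $q_1(u)=\ip{G_1(0)}u+\frac12\ip u{H_1u}$ satisfy, for $\|u\|\le\epsilon/\mu$,
\[
\|G(u)-\nabla q(u)\|\le\mu\|u\|,\qquad\|G_1(u)-\nabla q_1(u)\|\le\mu\|u\|,\qquad f(\Exp_xu)-f(x)\le q(u)+\tfrac\mu2\|u\|^2 .
\]
For all $u$ we have $f(\Exp_xu)-f(x)\le q(u)+L\|u\|^2$. If $\mu_0\le L$, then $H=\Hess f(x)$, and the second inequality holds for every client $i$ with $H_i=\Hess f_i(x)$.
\end{lemma}
\begin{proof}
If $\mu_0>L$, then $\mu=L$ and we take $H=H_1=0$. Otherwise we take the Hessians at $x$. From $G_i(u)-G_i(0)=\int_0^1P_{\theta u}^{-1}\Hess f_i(\Exp_x\theta u)P_{\theta u}u\,d\theta$, the error is at most $\rho\|u\|^{1+\nu}\le\mu\|u\|$ for $\|u\|\le\epsilon/\mu$. Averaging gives the same bound for $G$. In both cases $\|G(u)-\nabla q(u)\|\le2L\|u\|$ for all $u$. The bounds on $f$ follow from $f(\Exp_xu)-f(x)-q(u)=\int_0^1\ip{G(\theta u)-\nabla q(\theta u)}u\,d\theta$.
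\end{proof}

As a consequence, every query has the form
\begin{equation}\label{oracle}
\widehat G(u)=\nabla q(u)+\beta+\xi,\qquad\|\beta\|\le7\sigma .
\end{equation}
In Option 1, $\|\widehat G(u)-G(u)\|\le\delta\, d(y,z)\le\sigma$, so we may take $\xi=0$. In Option 2, let $w$ be the point of $\Pi_{\rm ph}$ nearest to $u$ and take $\xi=\frac1k\sum_l(H_{i_l}-H)(u-w)$. The interpolation in \eqref{corrected} is exact for affine maps and has $|\theta_l|\le1$, so $\|\beta\|\le\sigma+3\cdot2\sigma$. Conditionally on everything before the query, Assumption \ref{a3} gives
\begin{equation}\label{variance}
\E\xi=0,\qquad\E\|\xi\|^2\le\frac{\delta^2}k\dist^2(u,\Pi_{\rm ph}).
\end{equation}

We also need to know how well a parallelogram predicts the iterates. Let $h$ be even, $a-1\le j\le a+h$ and $\ell=2\lceil(j-a)/2\rceil$. Then $j-\ell\in\{a-1,a\}$ and $0\le\ell\le h$, so $u_{j-\ell}+\ell v\in\Pi(a,h,v)$. Telescoping $u_{i+1}-u_{i-1}=2\bar p_i$ over $i=j-1,j-3,\dots,j-\ell+1$ gives
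\begin{equation}\label{predict}
\dist(u_j,\Pi(a,h,v))\le\|u_j-u_{j-\ell}-\ell v\|\le2\sum_{a\le i<j}\|\bar p_i-v\| .
\end{equation}

We measure progress by the modified energy of the St\"ormer--Verlet scheme (see \cite{HLW}):
\[
\mathcal E_j:=\eta q(u_j-p_j/2)+\tfrac12\|p_j\|^2-\tfrac\eta8\ip{p_j}{Hp_j}.
\]
Expanding $q$ around $u_j$, and using $u_{j+1}-p_{j+1}/2=u_j+p_{j+1}/2$, we find
\begin{equation}\label{energy}
\mathcal E_{j+1}-\mathcal E_j=\ip{F_j}{\bar p_j},\qquad F_j:=p_{j+1}-p_j+\eta\nabla q(u_j).
\end{equation}
The next lemma shows that friction absorbs the client drift, and that errors in the correction matter only to second order.

\begin{lemma}[One stage]\label{lem_stage}
Consider stage $r$, possibly interrupted, with $v$ as set in Line \ref{line_pull}. Summing over its executed steps, let $Z_r=\frac1b\sum_j\|\bar p_j-v\|$ and $\tilde v=v-\sum_jF_j$. Let $u_{j'}$ be the last point it computes, and let $\xi_0,\xi_1,\xi_2$ be the noise terms of its three node queries. Then
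\[
\mathcal E_{j'}+\tfrac12\|\tilde v\|^2-\mathcal E_a-\tfrac12\|v\|^2\le-\tfrac14Z_r^2+15000\,\eta^2b^2\sigma^2+24\,\eta^2b^2\sum_{l=0}^2\|\xi_l\|^2 .
\]
\end{lemma}
\begin{proof}
Write $e_j=\bar p_j-v$ and $Z=Z_r$. By \eqref{energy}, the left side equals $\sum_j\ip{F_j}{e_j}+\frac12\|\sum_jF_j\|^2$.

Let $w_j$ be the point of $\Pi_{\rm st}$ nearest to $u_j$. By \eqref{predict}, $\|u_j-w_j\|\le2bZ$. By Lemma \ref{lem_model} and \eqref{oracle},
\[
\|G_1^{\Pi_{\rm st}}(u_j)-\nabla q(u_j)-(H_1-H)(u_j-w_j)\|\le X:=25\sigma+\sum_{l=0}^2\|\xi_l\| .
\]
Put $Y=\eta bX$. Since $2\eta\delta b^2\le0.01$, the step \eqref{hb_step} gives $\|bF_j+e_j\|\le0.01Z+Y$. There are at most $b$ steps, so $\frac1b\sum_j\|e_j\|^2\ge Z^2$. Therefore
\begin{align*}
\sum_j\ip{F_j}{e_j}+\tfrac12\Big\|\sum_jF_j\Big\|^2&\le-Z^2+(0.01Z+Y)Z+\tfrac12(1.01Z+Y)^2\\
&\le-0.47Z^2+2.01YZ+\tfrac12Y^2\le-\tfrac14Z^2+6Y^2,
\end{align*}
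where we used $2.01YZ\le0.22Z^2+4.6Y^2$. Finally, $X^2\le4(625\sigma^2+\sum_l\|\xi_l\|^2)$.
\end{proof}

Define the dissipation of the epoch as $\mathcal D=\sum_r(\frac14Z_r^2+m\|\omega_r\|^2)$, summed over all stages that were started. It also pays for the sampling noise.

\begin{lemma}[Sampling noise]\label{lem_noise}
Summing over all queries of the epoch, $24\,\eta^2b^2\,\E\sum\|\xi\|^2\le\E\mathcal D$.
\end{lemma}
\begin{proof}
Only Option 2 needs an argument. Fix a phase starting at index $A$. Let $\mathcal D'$ be its contribution to $\mathcal D$, and let $U=2b\sum_r(Z_r+2m\|\omega_r\|)$, summed over its started stages. During the steps of stage $r$ we have $v-V=(2m-1)\omega_r$, so $\|\bar p_j-V\|\le\|\bar p_j-v\|+2m\|\omega_r\|$.

We claim that every query of the phase lies within $U$ of $\Pi_{\rm ph}$. For the points $u_j$ this is \eqref{predict}. For $\bar u_r$ it follows because the distance to a convex set is convex. For the node $u_a+bv$ of stage $r$, compare with $u_A+(a-A+b)V\in\Pi_{\rm ph}$. As $a-A$ is even, \eqref{predict} bounds the difference by $2b\sum_{r'<r}(Z_{r'}+2m\|\omega_{r'}\|)+2mb\|\omega_r\|\le U$, where $r'$ runs over stages of this phase.

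By Cauchy--Schwarz, $(Z_r+2m\|\omega_r\|)^2\le8m(\frac14Z_r^2+m\|\omega_r\|^2)$, and so $U^2\le32b^2m^2\mathcal D'$. A phase has at most $4m$ queries. Thus, on every sample path, the squared distances in \eqref{variance} sum to at most $128b^2m^3\mathcal D$ over the epoch. Whether a query is made is decided before its sample is drawn. Hence \eqref{variance} and \eqref{relations} give
\[
24\,\eta^2b^2\,\E\sum\|\xi\|^2\le3072\,(\eta\delta b^2)^2\frac{m^3}k\,\E\mathcal D\le3072\,(16c)^2\,\E\mathcal D\le\E\mathcal D.\qedhere
\]
\end{proof}

In the next lemma $x_{t+1}$ is defined by Line \ref{line_restart} even if the epoch returns an output.

\begin{lemma}[One epoch]\label{lem_epoch}
There is a random variable $M\ge s$ with $d(x_t,x_{t+1})\le NM$ and
\[
\eta\,\E[f(x_{t+1})-f(x_t)]\le-\tfrac14\E M^2+\tfrac12s^2\Pr(\text{the epoch returns}).
\]
In Option 1 the test in Line \ref{line_test} succeeds whenever it is reached.
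\end{lemma}
\begin{proof}
An epoch has finitely many outcomes, so all expectations exist. Let $\Xi$ be $\eta b$ times the running sum of the noise terms $\xi$ of the queries in Line \ref{line_kick}. We track
\[
\mathcal H=\mathcal E_j+\tfrac12\|v\|^2+\tfrac12\|V+J\|^2+\tfrac12\|\Xi\|^2,
\]
which starts at $0$. If the epoch ends inside the local loop, the final value of $v$ is understood to be the $\tilde v$ of Lemma \ref{lem_stage}. Let $M$ be the maximum of $s$ and the final values of the four norms $\|p_{j_*}\|$, $\|v\|$, $\|V+J\|$, $\|\Xi\|$.

\emph{Step 1: unless the epoch returns, one of the four norms exceeds $s$.} This is clear if the epoch jumps to Line \ref{line_restart}. Suppose it reaches Line \ref{line_test}. Stage $r$ changes the total momentum $p_j+v+V+J$ by exactly $-\eta b\widehat G(\bar u_r)$. At the end $J=0$, so $\|\eta b\sum_r\widehat G(\bar u_r)\|\le3s$. Let $\bar u=\frac1K\sum_r\bar u_r$. Since $\nabla q$ is affine, \eqref{oracle} gives $\eta N\|\nabla q(\bar u)\|\le3s+\|\Xi\|+7\eta N\sigma$. If $\|\Xi\|\le s$, then by \eqref{relations}
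\[
\|\grad f(\tilde x)\|=\|G(\bar u)\|\le\frac{4\sigma}{\eta\mu N^2}+8\sigma\le\frac\sigma c+8\sigma\le\epsilon ,
\]
and the epoch returns. In Option 1 we always have $\Xi=0$.

\emph{Step 2: an upper bound on the final value of $\mathcal H$.} Line \ref{line_pull} changes $\frac12\|v\|^2$ by $-\ip V{\omega_r}-(2m-\frac12)\|\omega_r\|^2$. Over a complete or interrupted phase, $\frac12\|V+J\|^2$ changes by at most $\sum_r(\ip V{\omega_r}+\frac m2\|\omega_r\|^2)$, where $V$ is the value at the start of the phase. Together these changes are at most $-m\sum_r\|\omega_r\|^2$.

The local steps, together with the passage from $v$ to $\tilde v$, are covered by Lemma \ref{lem_stage}.

For a complete stage $\sum_jF_j=p_{a+b}-p_a+\eta b\nabla q(\bar u_r)$. So Line \ref{line_kick} produces $v'=\tilde v-\eta b(\beta+\xi)$, with $\beta,\xi$ from \eqref{oracle}. Either $\|v'\|\le s$ or the epoch ends at once, so $\|v'\|\le M$. Using $\frac12\|v'\|^2\le\frac12\|v'+\eta b\beta\|^2+\eta b\|\beta\|\|v'\|$, we get
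\[
\tfrac12\|v'\|^2+\tfrac12\|\Xi+\eta b\xi\|^2-\tfrac12\|\tilde v\|^2-\tfrac12\|\Xi\|^2\le7\eta b\sigma M+\eta^2b^2\|\xi\|^2+\eta b\ip{\Xi-\tilde v}\xi .
\]
The last term has mean zero, because $\Xi$ and $\tilde v$ are determined before the sample is drawn.

We add these contributions over at most $K$ stages and apply Lemma \ref{lem_noise} and \eqref{relations}:
\begin{equation}\label{upperH}
\E\mathcal H\le\E\Big[-\mathcal D+24\eta^2b^2\sum\|\xi\|^2+15000(\eta N\sigma)^2+7\eta N\sigma M\Big]\le0.02\,\E M^2 .
\end{equation}

\emph{Step 3: from $\mathcal H$ to $f$.} Let $u_*=u_{j_*}-p_{j_*}/2$. By Step 1 and $\eta\|H\|\le c$,
\begin{equation}\label{lowerH}
\mathcal H\ge\eta q(u_*)+\big(\tfrac12-\tfrac c8\big)M^2-\tfrac12s^2\,\mathbf 1_{\{\text{the epoch returns}\}} .
\end{equation}
Also $\|u_*\|\le(N-1)s+M/2\le\min\{NM,R+M/2\}$. We apply Lemma \ref{lem_model} in two cases. If $M\le2R$, then $\|u_*\|\le2R$ and $f(x_{t+1})-f(x)-q(u_*)\le2\mu N^2s^2$. If $M>2R$, then $\|u_*\|\le M$ and the same difference is at most $LM^2$. In both cases
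\[
\eta\,(f(x_{t+1})-f(x))\le\eta q(u_*)+128cM^2 .
\]
Combining this with \eqref{upperH} and \eqref{lowerH} proves the lemma, since $0.02+c/8+128c\le1/4$.
\end{proof}

Let $I$ be the number of epochs, and let $M_t$ be the variable $M$ of epoch $t$. At most one epoch returns. Sum Lemma \ref{lem_epoch} over the first $\min\{I,t'\}$ epochs and let $t'\to\infty$. Using $M_t\ge s$, $\eta/s^2\le64c\mu/\sigma^2$ and $\epsilon^2\le\mu\Delta$, we obtain
\begin{equation}\label{count}
\E\sum_{t<I}M_t^2\le4\eta\Delta+2s^2,\qquad\E I\le2+\frac{4\eta\Delta}{s^2}=\OO\Big(\frac{\mu\Delta}{\epsilon^2}\Big).
\end{equation}
So the algorithm stops almost surely, and its output is $\epsilon$-stationary by Line \ref{line_test}.

\begin{proof}[Proof of Theorem \ref{thm_full}]
Option 1 is deterministic and has $\hat L\le2L$. An epoch evaluates $\grad f_1$ at most $\OO(N)=\OO(\sqrt{L/\mu})$ times, so \eqref{count} gives the bound on local work.

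If $\delta\ge\mu$, an epoch assembles $\grad f$ at most $4K+1=\OO(\sqrt{\delta/\mu})$ times. The total is $\OO(\sqrt{\delta\mu}\,\Delta/\epsilon^2)$.

If $\delta<\mu$, then $K=1$. The queries of epoch $t$ are at $x_t$ and possibly at one more point, within distance $R$ of $x_t$. Hence the distances between consecutive query points, over the whole run, sum to at most
\[
\sum_{t<I}(2R+NM_t)\le\frac{3N}s\sum_{t<I}M_t^2\le\frac{12\eta\mu N^2\Delta}\sigma+6R=\OO\Big(\frac\Delta\epsilon+\frac\epsilon\mu\Big).
\]
After the first query, $\grad f$ is assembled only when a distance greater than $\sigma/\delta$ has been covered since the previous time. The test in Line \ref{line_test} runs once. So $\grad f$ is assembled $\OO(1+\delta\Delta/\epsilon^2)$ times.

Finally, each assembly costs $\OO(1)$ rounds, and between assemblies client $1$ works alone at $\tau$ evaluations per round.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_sampling}]
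A query costs $\OO(1)$ rounds, since each sampled client evaluates four gradients. An exact value of $G$ costs $m$ rounds, and an epoch needs at most $3\lceil K/m\rceil+1$ of them. The local steps cost $K\lceil b/\tau\rceil$ rounds. So an epoch takes $\OO(K+m+N/\tau)$ rounds. Since $m\le2n/k$,
\[
K=\OO\Big(1+\sqrt{\delta/\mu}\,\big(1+n^{3/4}/k\big)\Big),\qquad N=\OO\big(K+\sqrt{L/\mu}\big).
\]
Multiplying by the bound on $\E I$ in \eqref{count} gives the result. If $\mu\le\delta/\sqrt n$, then $n\mu\le n^{3/4}\sqrt{\delta\mu}$.
\end{proof}

\subsection{The lower bound}
Auxiliary notation in this subsection is local. We first build a variant of the block chain of \cite{Zhou}, in which many quadratic terms (``gates'') must be passed in order.

\begin{lemma}\label{lem_chain}
There is an absolute constant $C_1$ with the following property. Let $S>0$ and $\mu_S=\min\{S,\mu\}$, and suppose $\mu_S\Delta\ge C_1\epsilon^2$. Then there are $\Gamma\ge\sqrt{S\mu_S}\,\Delta/(C_1\epsilon^2)$, indices $l_1<\dots<l_\Gamma<d$, a number $\kappa\in(0,S]$ and a smooth function on $\RR^d$,
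\[
f=f_0+\sum_{g=1}^\Gamma Q_g,\qquad Q_g(x)=\frac\kappa2(x_{l_g+1}-x_{l_g})^2,
\]
such that the following hold, where $E_g$ is the span of the first $l_g$ coordinates.
\begin{enumerate}
\item[(i)] $f_0$ is $S$-smooth with a $(\rho,\nu)$-H\"older Hessian, and $f(0)-\inf f\le\Delta$.
\item[(ii)] $\nabla f_0(E_g)\subset E_g$ for every $g$.
\item[(iii)] $\|\nabla f\|>\epsilon$ on $E_\Gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix a smooth nondecreasing $\Psi$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$, and let $\Phi=\frac\pi2+\arctan$. Following \cite{CDHS}, put $\varphi(b,a)=\Psi(-b)\Phi(-a)-\Psi(b)\Phi(a)$. Then $|\varphi|\le\pi$ and both partial derivatives are nonpositive. Also $\varphi=0$ for $|b|\le\frac12$, and $\partial_a\varphi=-1/(1+a^2)$ for $|b|\ge1$. Let $C_0\ge1$ bound the norms of the first three derivatives of $\varphi$.

For $z=(z^1,\dots,z^B)\in(\RR^{3h})^B$, let $a_j=h^{-1/2}\sum_{l\le h}z^j_l$, $b_j=h^{-1/2}\sum_{l>2h}z^j_l$ and $b_0=1$. Define
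\[
F(z)=\sum_{j=1}^B\Big[\frac{h^2}2\sum_{l=1}^{3h-1}(z^j_{l+1}-z^j_l)^2+\varphi(b_{j-1},a_j)\Big].
\]
The gates are the quadratic terms with $h\le l\le2h-1$, so $\Gamma=hB$. Let $F_0$ be the sum of all other terms. The $a_j,b_j$ with $j\ge1$ are coordinates along orthonormal vectors, and different $\varphi$ terms use different ones. Hence
\[
\|\nabla^2F_0\|\le4h^2+C_0\le5C_0h^2,\qquad\|\nabla^2F_0(z)-\nabla^2F_0(z')\|\le C_0\min\{2,\|z-z'\|\}\le2C_0\|z-z'\|^\nu .
\]
Moreover $F(0)-\inf F\le2\pi B$.

Suppose gate $g$ lies in block $j$ and $z\in E_g$. Then $b_{j'}=0$ for $j'\ge j$, so the terms $\varphi(b_{j'},a_{j'+1})$ vanish near $z$. The other $\varphi$ terms, and the quadratic terms before the gate, involve only coordinates of $E_g$. The quadratic terms after the gate have zero gradient. So $\nabla F_0(z)\in E_g$.

Next let $z\in E_\Gamma$, so that $b_B=0$, and suppose $\|\nabla F(z)\|\le1$. Let $j$ be the first index with $|b_j|<1$, and let $r$ be the gradient of the quadratic part of block $j$. Then $\|r\|\le1+2C_0$. The partial sums of $r$ equal $-h^2(z^j_{l+1}-z^j_l)$, so $|z^j_{l+1}-z^j_l|\le\sqrt{3h}\,\|r\|/h^2$. It follows that $|a_j-b_j|\le2\sqrt3\|r\|$, and $|a_j|$ is bounded by an absolute constant. Now differentiate $F$ along the vector of norm $\sqrt3$ whose entries are $h^{-1/2}$ in block $j$ and $0$ elsewhere. The quadratic terms contribute nothing. Since $|b_{j-1}|\ge1$, the derivative is at most $-1/(1+a_j^2)$. We conclude that $\|\nabla F\|\ge c_0$ on $E_\Gamma$ for an absolute $c_0\in(0,1]$.

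Finally set $f(x)=\alpha\lambda^2F(x/\lambda)$ and $f_0(x)=\alpha\lambda^2F_0(x/\lambda)$, where
\[
\alpha=\frac{\mu_S}{5C_0},\qquad\lambda=\frac{2\epsilon}{c_0\alpha},\qquad h=\big\lfloor\sqrt{S/\mu_S}\big\rfloor,\qquad B=\Big\lfloor\frac\Delta{2\pi\alpha\lambda^2}\Big\rfloor .
\]
Then $f_0$ is $S$-smooth, $\kappa=\alpha h^2\le S$, the gap is at most $\Delta$, and $\|\nabla f\|\ge2\epsilon$ on $E_\Gamma$. The H\"older constant is at most $2C_0\alpha\lambda^{-\nu}\le\mu^{1+\nu}\epsilon^{-\nu}\le\rho$. For $C_1$ large enough we have $B\ge1$, and $\Gamma=hB$ satisfies the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_lower}]
It suffices to prove the bound for each of the three terms separately. We take $f$ from Lemma \ref{lem_chain} and give client $i$ the loss $f_i=f_0+\sum_gw_{ig}Q_g$, with $w_{ig}\ge0$ and $\frac1n\sum_iw_{ig}=1$. Assumption \ref{a2} holds because the gates are quadratic. Also
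\begin{equation}\label{diff}
\nabla^2(f_i-f)=\kappa D^\top\operatorname{diag}(w_{ig}-1)_gD,\qquad(Dx)_g=x_{l_g+1}-x_{l_g},\qquad\|D\|\le2 .
\end{equation}
Put $E_{\Gamma+1}=\RR^d$. The \emph{level} is the least $g\ge1$ such that all gradients obtained so far lie in $E_g$. By (ii), a query of client $i$ in $E_g$ returns a gradient in $E_{g+1}$, and a gradient in $E_g$ if $w_{ig}=0$. The answer does not depend on $w_{ig'}$ for $g'>g$. By (iii), success requires level $\Gamma+1$.

\emph{The term $\sqrt{L\mu}/\tau$.} Take $S=L/5$ and $w_{ig}=1$. All clients hold the same $L$-smooth function. The level rises by at most $\tau$ per round, so $T\tau\ge\Gamma$.

\emph{The term $\sqrt{\delta\min\{\delta,\mu\}}$.} Take $S=\delta/26$. If $S\Delta<C_1\epsilon^2$, the claim is trivial for large $C$. Otherwise Lemma \ref{lem_chain} applies. Split each gate equally among the clients whose index has the same parity as the gate, so that $w_{ig}\le3$. Each $f_i$ is $13S$-smooth with $13S\le L$, and each $f_i-f$ is $8S$-smooth by \eqref{diff}. No client holds two consecutive gates. Hence the level rises by at most one per round, and $T\ge\Gamma$.

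\emph{The sampling term.} Let $\mu\le\delta/\sqrt n$. For $n=2$ the previous case suffices, so let $n\ge3$. Take $S=\delta/(10\sqrt n)$, so that $\mu_S\ge\mu/10$. Choose two disjoint groups of $n'=\lfloor(n-1)/2\rfloor\ge n/4$ clients, neither containing client $1$. Independently for each gate $g$, draw an owner $o_g$ uniformly from the first group if $g$ is odd and from the second if $g$ is even. Set $w_{ig}=n$ if $i=o_g$ and $w_{ig}=0$ otherwise. Then $f$ and $f_1$ are $5S$-smooth with $5S\le L$, and $f-f_1$ is $4S$-smooth. By \eqref{diff}, $\frac1n\sum_i\|\nabla^2(f_i-f)u\|^2\le16nS^2\|u\|^2\le\delta^2\|u\|^2$. Again the level rises by at most one per round.

Call gate $g$ \emph{fast} if the level reaches $g$ and then exceeds $g$ within the next $t_0=\lfloor n'/(8k)\rfloor$ rounds. Condition on the randomness of the algorithm and on $o_1,\dots,o_{g-1}$. The run up to the end of the round in which the level reaches $g$ does not depend on $o_g$. Afterwards it remains independent of $o_g$ until $o_g$ is contacted. So gate $g$ can be fast only if $o_g$ belongs to a fixed list of at most $kt_0$ clients, which has probability at most $1/8$.

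By Markov's inequality, with probability at least $3/4$ fewer than $\Gamma/2$ gates are fast. In that event, reaching level $\Gamma+1$ takes at least $\frac\Gamma2(t_0+1)\ge\frac{\Gamma n}{64k}$ rounds. The algorithm succeeds with probability at least $1/2$ for every choice of owners, so
\[
T\ge\frac{\Gamma n}{64k}\ge\frac{\sqrt{\delta\mu}\;n^{3/4}}{640\,C_1k}\cdot\frac\Delta{\epsilon^2}.\qedhere
\]
\end{proof}

\end{document}
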